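\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\Z{\mathbb{Z}}
\def\L{\Lambda}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\vskip.25cm\noindent{\bf #1}}
\newcommand{\step}[1]{\vskip.15cm\noindent{\em #1}}

\begin{document}

\title{\bf Optimization over Skew Young Diagrams is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn showed that, given tables of costs for row lengths and for column lengths, a cheapest Young
diagram with $n$ cells can be found in time polynomial in $n$. We show that over skew Young diagrams
the problem is NP-hard, even with costs in $\{0,1\}$ and with additive error $n^{1/2-\epsilon}$ allowed.
Over skew diagrams with at most $k$ pairwise column-disjoint rows we solve it in $n^{O(k)}$ operations,
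and show that the exponent cannot be $o(k)$ under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A {\em skew diagram} $\L=\lambda/\mu$ is what remains of a Young diagram $\lambda$ after removing a
Young diagram $\mu\subseteq\lambda$; see \cite{Sta}. Its {\em lines} are its nonempty rows and columns,
and the {\em length} of a line is its number of cells. It is {\em connected} if its cells are connected
through common sides. For functions $f,f^*$ on $[n]=\{1,\dots,n\}$, the {\em value} of a skew diagram with
$n$ cells is the sum of $f$ over the lengths of its nonempty rows plus the sum of $f^*$ over the lengths of its
nonempty columns.

Onn \cite{Onn} minimized the value over Young diagrams, the case $\mu=\emptyset$, in polynomial time.
We ask how far this extends when $\mu$ is free as well.

\head{Optimization over Skew Diagrams.}
The input is $n$ and the tables of two functions $f,f^*:[n]\rightarrow\Z$. The task is to find a skew
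diagram with $n$ cells and minimum value.

\vskip.2cm
For $R,C\subseteq[n]$, an {\em $(R,C)$-diagram} is a skew diagram whose nonempty rows have lengths in $R$
and whose nonempty columns have lengths in $C$. If $f,f^*$ are the indicator functions of the complements
of $R,C$, then these are exactly the diagrams of value $0$.

\begin{example}\label{example}
Take $n=6$, $R=\{1,2\}$ and $C=\{2\}$. The only Young diagram with six cells and all columns of length $2$
is $(3,3)$, and its rows are too long. But $(3,3,2,1)/(2,1)$ has rows of lengths $1,2,2,1$ and columns of
lengths $2,2,2$, so it is an $(R,C)$-diagram.
\end{example}

There is reason to expect the problem to be easy. Skew diagrams lie between Young diagrams and arbitrary
$(0,1)$-matrices, and Kouteck\'y and Onn \cite{KO} minimized the same kind of objective over all
$(0,1)$-matrices of given dimensions in polynomial time. The closest hardness results we know of attach separate
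data to each line. Optimization over $(0,1)$-matrices was recently shown to be NP-hard when each line has
its own function \cite{Hard}. Reconstructing a row- and column-convex set from the ordered lists of its line
sums is NP-complete \cite{Woe}, though it is polynomial for connected sets \cite{BDNP}. In our problem all
rows share one function and all columns share another. We show that it is hard all the same.

\begin{theorem}\label{hard}
Given $n$ in unary and $R,C\subseteq[n]$, it is NP-complete to decide if there is an $(R,C)$-diagram with
$n$ cells. Moreover, for every fixed $\epsilon>0$, given $f,f^*:[n]\rightarrow\{0,1\}$, it is NP-hard to
distinguish the case that some connected skew diagram with $n$ cells has value $0$ from the case that all
skew diagrams with $n$ cells have value greater than $n^{1/2-\epsilon}$.
\end{theorem}

The exponent $1/2$ is best possible, since for such functions any diagram inside a square of side
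$\lceil\sqrt n\,\rceil$ has value at most $2\lceil\sqrt n\,\rceil$.

Our second theorem describes the passage from the easy case to the hard one. The {\em span} of a skew
diagram is the largest number of nonempty rows no two of which meet a common column. Young diagrams have
span $1$, and the skew diagram of Example \ref{example} has span $2$.

\begin{theorem}\label{span}
Optimization over skew diagrams of span at most $k$ can be done with $n^{O(k)}$ additions and comparisons.
Unless the Exponential Time Hypothesis fails, it cannot be done in time $g(k)n^{o(k)}$ for any function
$g$, even when $f,f^*$ take values in $\{0,1\}$.
\end{theorem}

\section{Proofs}

Deleting a row or column of a skew diagram and closing the gap gives a skew diagram. So we assume that
there are no empty rows or columns. We number the rows from the bottom and identify row $y$ with its set of
columns $(u_y,v_y]=\{u_y+1,\dots,v_y\}$. A skew diagram is then a sequence of nonempty intervals, with union
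an initial segment of the positive integers, such that
$$u_1\leq u_2\leq\cdots\quad\mbox{and}\quad v_1\leq v_2\leq\cdots\ .$$

Both lower bounds use one reduction, from the following {\em cover problem}: given $d\geq1$, $k\geq2$ and
$S_1,\dots,S_q\subseteq[d]$, decide if $[d]$ is a disjoint union of at most $k-1$ of the $S_j$.

\begin{lemma}\label{reduction}
From an instance of the cover problem one can compute, in time polynomial in $d,k,q$, a number $n$ in unary
and sets $R,C\subseteq[n]$ with the following properties. If there is a cover, then there is a connected
$(R,C)$-diagram with $n$ cells and span at most $2k$. If there is no cover, then there is no
$(R,C)$-diagram with $n$ cells.
\end{lemma}

The idea is as follows. All allowed column lengths will be at most $N$ and close to $N$. Then the rows in
each residue class modulo $N$ are disjoint and cover almost all columns, so they are the steps of a walk
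across the diagram. The $N$ walks cannot cross. The choice of $R$ makes each walk take its steps from a single
list, its {\em color}, and the choice of $C$ and $n$ makes every color appear. There is a color for each element
of $[d]$. A walk of that color selects sets which cover the element once, and non-crossing makes all these
walks select the same sets.

To make every color appear we use a rigid staircase. For $m\geq1$ put
$$K=3m^4\ ,\qquad \sigma_s=\sum_{i=1}^s(K+i)\quad(0\leq s\leq m)\ .$$
Let $\Delta$ be the Young diagram with $K+j$ rows of length $\sigma_{m+1-j}$ for each $j\in[m]$, and let $A$
be its number of cells. It has $\sigma_m$ rows, of which $\sigma_{m+1-s}$ have length at least $\sigma_s$,
for $s\in[m]$. The next lemma rests on the same extremal property of staircases as \cite[Example 1.1]{Onn}.

\begin{lemma}\label{stair}
The only Young diagram with $A$ cells and all line lengths in $\{\sigma_1,\dots,\sigma_m\}$ is $\Delta$.
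\end{lemma}

\begin{proof}
A Young diagram with these line lengths that meets a block
$(\sigma_{i-1},\sigma_i]\times(\sigma_{j-1},\sigma_j]$ contains the whole block. So it is the union of the
blocks indexed by some $F\subseteq[m]^2$, and its number of cells is
$$K^2|F|+K\sum_{(i,j)\in F}(i+j)+\sum_{(i,j)\in F}ij\ .$$
Both sums are less than $K$, so this number determines $|F|$ and $\sum_F(i+j)$. For $\Delta$ we have
$F=\{(i,j):i+j\leq m+1\}$, which is the unique minimizer of $\sum_F(i+j)$ among sets of its size.
\end{proof}

\head{The construction for Lemma \ref{reduction}.}
We may assume $S_1=\emptyset$. Put $H=kq+1$ and $S_j=\emptyset$ for $q<j\leq H$. A cover exists if and
only if there are $j_1,\dots,j_k\in[H]$ such that
\begin{equation}\label{cover}
j_1+\cdots+j_k=H\ ,\quad\mbox{and each $s\in[d]$ lies in $S_{j_\tau}$ for exactly one $\tau\in[k]$}\ .
\end{equation}
Indeed, a cover can be padded to $k-1$ sets with copies of $S_1$, and the index which completes the sum to $H$
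then exceeds $q$. Conversely, in \eqref{cover} some index exceeds $q$.

Let $T=2k$ and $m=d+1$, take $\sigma_s,\Delta,A$ as above, and put
$$P=\sigma_m+1\ ,\qquad Q=2P^3\ ,\qquad I=Q(P^3+A)+P-1\ ,$$
$$z_0=0\ ,\qquad z_s=Q\sigma_s+1\quad(s\in[m])\ ,\qquad z_{m+1}=QP^2\ .$$
Then $A<P^2$ and $z_0<z_1<\cdots<z_{m+1}\leq I<Q^2$.

The {\em colors} are $0,1,\dots,m+1$. Each has a list of {\em moves} $(a,b,c)$:
$$\begin{array}{ll}
\mbox{color }0: & (3H,0,0)\ ;\\[3pt]
\mbox{color }s\in[d]: & \mbox{up}_j=(3H+j,\ kj-H,\ k|S_j\cap\{s\}|-1)\quad\mbox{and}\\[2pt]
 & \mbox{down}_j=(3H-j,0,0)\ ,\quad\mbox{for }j\in[H]\ ;\\[3pt]
\mbox{colors }m,\,m+1: & (5H,0,0)\quad\mbox{and}\quad(H,0,0)\ .
\end{array}$$
A move $(a,b,c)$ of color $s$ has two {\em codes}
$$(a,\,1,\,e,\,es,\,es^2,\,b,\,c)\in\Z^7\ ,$$
the {\em ordinary} one with $e=1$ and the {\em closing} one with $e=1-T$. The entries of all codes have
absolute value at most $E=5TH(m+1)^2$. Put $B=10TEI$, and for $V\in\Z^7$ let
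$\val V=\sum_{h=1}^7V_hB^{8-h}$. Call $V$ {\em small} if its entries have absolute value at most $3TE$.
Since $6TE<B$, for small $V,V'$ we have that
\begin{equation}\label{lex}
\mbox{if $V$ is lexicographically smaller than $V'$ then }\ \val V+B\leq\val{V'}\ .
\end{equation}

Let $R$ consist of the numbers $\val V$ for all ordinary codes $V$, and the numbers $\val V-z_s$ for all
colors $s$ and closing codes $V$ of color $s$. Finally, put
$$Z=(3HT,T,0,0,0,0,0)\ ,\qquad W=\val Z\ ,\qquad N=2P(W+1)\ ,\qquad n=NW-I\ ,$$
$$C=\{N\}\cup\{N-P-\sigma_s\,:\,0\leq s\leq m\}\ .$$
By \eqref{lex}, every $r\in R$ satisfies $HB^7<r<W$, and so $R,C\subseteq[n]$. All these numbers are bounded
by a fixed polynomial in $d,k,q$, so the construction takes polynomial time.

\head{A cover gives a diagram.}
Let $j_1,\dots,j_k$ satisfy \eqref{cover}. Choose colors $s(1)\leq\cdots\leq s(N)$ by taking color $m+1$
exactly $P$ times, each color $s\in[m]$ once for every row of length $\sigma_s$ in $\Delta$, and color $0$ in
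the remaining $N-2P+1$ places. Then $\sum_iz_{s(i)}=I$.

Give each $i\in[N]$ a sequence of $T$ moves of color $s(i)$. For color $0$ there is no choice. For a color in
$[d]$ use $\mbox{up}_{j_1},\mbox{down}_{j_1},\dots,\mbox{up}_{j_k},\mbox{down}_{j_k}$. For colors $m,m+1$
alternate the two moves, starting with $(5H,0,0)$. Use the closing code for the last move and ordinary codes
for the others, and let $V_i(t)$ be the sum of the first $t$ codes. By \eqref{cover}, $V_i(T)=Z$. Put
$$x_i(t)=z_{s(i)}+\val{V_i(t)}\quad(0\leq t<T)\ ,\qquad x_i(T)=W\ .$$
Then $x_i(t)-x_i(t-1)\in R$ for all $t\in[T]$.

For $t<T$, the first four entries of $V_i(t)$ are $3Ht+w_i(t)$, $t$, $t$, $ts(i)$. Here $w_i(t)=0$ for
even $t$, and $w_i(2\tau-1)$ is $0$, $j_\tau$ or $2H$ according as $s(i)$ is $0$, in $[d]$, or at least $m$.
Equal colors give equal vectors. So $V_i(t)$ is lexicographically nondecreasing in $i$, and \eqref{lex} gives
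$$x_1(t)\leq x_2(t)\leq\cdots\leq x_N(t)<x_1(t+1)\qquad(0\leq t<T)\ .$$
Hence taking $(x_i(t-1),x_i(t)]$ as row $i+(t-1)N$, for $i\in[N]$ and $t\in[T]$, defines a skew diagram. Its
row lengths are in $R$ and it has $\sum_i(W-z_{s(i)})=n$ cells. Column $x\in[W]$ has length
$N-|\{i:z_{s(i)}\geq x\}|$, which is either $N$ or $N-P-\sigma_{m+1-s}$ for some $s\in[m+1]$, and so lies in $C$.

The $N$ rows with a given $t$ all contain column $x_1(t)$, so the span is at most $T=2k$. For $0<t<T$ we have
$x_1(t)<x_N(t)$, so rows $tN$ and $tN+1$ share a column, and the diagram is connected.

\head{A diagram gives a cover.}
Let $\L$ be any $(R,C)$-diagram with $n$ cells. For each row fix a color, a move and a code which produce its length.

\step{Step 1: tracks.}
All column lengths lie in $(N-2P,N]$, and
$$N(W-1)<n<NW=(N-2P)(W+1)\ .$$
So $\L$ has exactly $W$ columns. Rows $y$ and $y+N$ are disjoint, since a column meeting both would have length
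greater than $N$. For $i\in[N]$, let {\em track} $i$ consist of the rows $i,i+N,i+2N,\dots$, which are thus disjoint
and ordered from left to right. Let $\zeta_i\geq0$ be the number of columns that track $i$ misses.
Then $\sum_i\zeta_i=NW-n=I$.

\step{Step 2: each track has $T$ rows, all of one color.}
Every row is longer than $HB^7$, and $W<(3T+1)HB^7$. So track $i$ has at most $3T$ rows, and the sum $V$ of their
codes is small. Their total length is $W-\zeta_i=\val V-z$, where $z\leq3TI$ is the sum of the numbers $z_s$
subtracted in the closing rows. Thus $|\val V-\val Z|=|z-\zeta_i|<B$, and \eqref{lex} gives $V=Z$ and $\zeta_i=z$.

By the second entry of $Z$ the track has $T$ rows, and by the third exactly one of them is closing. Let $s(i)$
be the color of that row. By the fourth and fifth entries, the colors $s$ of the other $T-1$ rows satisfy
$\sum s=(T-1)s(i)$ and $\sum s^2=(T-1)s(i)^2$. Hence $\sum(s-s(i))^2=0$, and all rows of the track have color
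$s(i)$. (This use of squares as digits goes back to Behrend \cite{Beh}.) Also, $\zeta_i=z_{s(i)}$.

For $0\leq t\leq T$, let $V_i(t)$ be the sum of the codes of the first $t$ rows of track $i$. Let {\em gap} $t$ of
the track be the possibly empty interval $(v,u]$, where $v$ is the right end of its $t$-th row, or $0$ if $t=0$,
and $u$ is the left end of its next row, or $W$ if $t=T$. The first $t$ rows have total length between
$\val{V_i(t)}-I$ and $\val{V_i(t)}$, and the gaps have total length at most $I$. Therefore
\begin{equation}\label{near}
\val{V_i(t)}-I\ \leq\ v\ \leq\ u\ \leq\ \val{V_i(t)}+I\ .
\end{equation}

\step{Step 3: counting the tracks.}
Call a track {\em inner} if its color is in $[m]$, and let $\Omega$ be the set of tracks of color $m+1$.
Since $\sum_iz_{s(i)}=I<Q^2$, there are fewer than $Q$ inner tracks, and reducing modulo $Q$ shows that there are
exactly $P-1$. What remains of the equation is
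$$|\Omega|P^2+\sum_{i\ {\rm inner}}\sigma_{s(i)}=P^3+A\ .$$
Both $A$ and the sum on the left are less than $P^2$. So $|\Omega|=P$ and that sum equals $A$. In particular,
exactly $2P-1$ tracks have positive color.

\step{Step 4: every color appears.}
Let $J_x\subseteq[N]$ be the set of tracks that miss column $x$. These tracks have positive color, since $z_0=0$.
Suppose $J_x\neq\emptyset$. Then $|J_x|\in\{P+\sigma_0,\dots,P+\sigma_m\}$ by the definition of $C$.
If $x$ lies in gap $t$ of track $i$ and in gap $t'$ of track $i'$, then \eqref{lex} and \eqref{near} give
$V_i(t)=V_{i'}(t')$, and the second entry gives $t=t'$. So $t$ depends only on $x$, and there are three cases.
\begin{itemize}
\item If $t=0$, call $x$ {\em initial}. Then $J_x=\{i\in[N]:u_i\geq x\}$ is an interval ending at $N$.
\item If $t=T$, call $x$ {\em final}. Then $J_x=\{i\in[N]:v_{i+(T-1)N}<x\}$ is an interval starting at $1$.
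\item If $0<t<T$, then the third entry of $V_i(t)$ is $t$ or $t-T$, so it is nonzero, and the fourth entry is $s(i)$
times the third. Hence all tracks in $J_x$ have the same color. As $|J_x|\geq P$, Step 3 gives $J_x=\Omega$.
\end{itemize}
Initial and final columns cannot both occur. Their sets $J_x$ would be disjoint, because $N\geq4P$, and would
together contain at least $2P$ tracks of positive color. Rotation by $180^\circ$, with each row keeping its code,
gives an $(R,C)$-diagram in which initial and final columns are exchanged. So we may assume that there are no
final columns.

Now an inner track $i$ misses only the columns of its gap $0$, so $u_i=z_{s(i)}>0$. The tracks in $\Omega$ miss
equally many columns, and they miss the same non-initial columns, so they all have the same $u_i$.
Column $u_N$ is initial, and $J_{u_N}=\{i\in[N]:u_i=u_N\}$ has at least $P$ members, so it meets $\Omega$. Thus
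$u_i=u_N$ for all $i\in\Omega$, and $\Omega\subseteq J_x$ for every initial $x$.

It follows that for $s\in[m]$, the set of inner tracks of color at least $s$ is either empty or equal to
$J_{z_s}\setminus\Omega$. So its size is one of $\sigma_0,\dots,\sigma_m$. Consider the Young diagram with a row
of length $\sigma_{s(i)}$ for each inner track $i$. Its column lengths are the nonzero sizes just considered,
and it has $A$ cells by Step 3. By Lemma \ref{stair} it is $\Delta$. Hence for each $s\in[m]$ there is a track
$i_s$ of color $s$. Since $u_{i_s}=z_s$, we have $i_1<\cdots<i_m$. Moreover, tracks of color $0$ exist and are
exactly those with $u_i=0$, so track $1$ has color $0$.

\step{Step 5: the tracks select the same sets.}
Write the first entry of $V_i(t)$ as $3Ht+w_i(t)$. Then $w_i(0)=w_i(T)=0$ for all $i$, and $w_1(t)=0$ for all $t$.
For $0<t<T$, the $t$-th rows of tracks $1,\dots,N$, followed by the $(t+1)$-st row of track $1$, are consecutive
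rows of $\L$, so their right ends are nondecreasing. By \eqref{lex} and \eqref{near}, the vectors
$V_1(t),\dots,V_N(t),V_1(t+1)$ are lexicographically nondecreasing. Therefore
\begin{equation}\label{order}
0=w_1(t)\leq w_2(t)\leq\cdots\leq w_N(t)\leq3H\qquad(0\leq t\leq T)\ .
\end{equation}
The sequence $w_{i_m}(t)$ starts at $0$ and changes by $\pm2H$ at each step, so by \eqref{order} it alternates
between $0$ and $2H$. For $s\in[d]$ we have $i_s<i_m$, so $w_{i_s}(t)$ is nonnegative and vanishes for even $t$.
Hence for each $\tau\in[k]$, moves $2\tau-1$ and $2\tau$ of track $i_s$ are $\mbox{up}_j$ and $\mbox{down}_j$, where
$j=j_{s,\tau}:=w_{i_s}(2\tau-1)$.

The sixth entry of $V_{i_s}(T)=Z$ gives $\sum_\tau j_{s,\tau}=H$ for every $s\in[d]$, while \eqref{order} gives
$j_{1,\tau}\leq\cdots\leq j_{d,\tau}$ for every $\tau$. So $j_{s,\tau}=j_\tau$ does not depend on $s$. The seventh
entry now says that each $s\in[d]$ lies in $S_{j_\tau}$ for exactly one $\tau$. This is \eqref{cover}, and the proof
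of Lemma \ref{reduction} is complete. \qed

\head{Proof of Theorem \ref{hard}.}
The decision problem is in NP since $n$ is in unary. The cover problem with $k=q+1$ is the NP-complete Exact Cover
problem \cite{Kar}, so Lemma \ref{reduction} gives the first statement.

For the second, take $n,R,C$ from that lemma and let $L=(n+1)^{\lceil1/\epsilon\rceil}$. The new instance has $L^2n$
cells, and $f,f^*$ are the indicator functions of the complements of $\{Lr:r\in R\}$ and $\{Lc:c\in C\}$. If there
is a cover, then replacing each cell of the connected $(R,C)$-diagram by an $L\times L$ square gives a connected
diagram of value $0$.

Conversely, suppose a skew diagram $\L$ with $L^2n$ cells has value
$\beta\leq(L^2n)^{1/2-\epsilon}\leq L/(n+1)$. Call a line {\em bad} if it costs $1$. All other lines have length
at least $L$, so $\L$ has at most $Ln+\beta\leq L(n+1)$ rows, and likewise for columns. For residues $\xi,\eta$
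modulo $L$, let $\L_{\xi,\eta}$ be the possibly empty skew diagram obtained by keeping only the columns congruent
to $\xi$ and the rows congruent to $\eta$. Its number of cells $|\L_{\xi,\eta}|$ is at most $(n+1)^2$.

Call $\eta$ {\em clean} if no bad row is congruent to it, and define clean $\xi$ in the same way by columns. Clean
residues of both kinds exist, since $\beta<L$. A row of length $Lr$ has exactly $r$ cells in each residue class of
columns. So if $\eta$ is clean, then $\L_{\xi,\eta}$ has its row lengths in $R$, and its size does not depend on $\xi$.
If $\xi$ is clean, then its column lengths are in $C$, and its size does not depend on $\eta$. Hence
$|\L_{\xi,\eta}|$ equals one and the same number $n_0$ whenever $\xi$ or $\eta$ is clean. There are at most
$\beta^2/4$ other pairs, so summing over all pairs gives
$$|L^2n-L^2n_0|\ \leq\ \beta^2(n+1)^2/4\ <\ L^2\ .$$
Thus $n_0=n$. With both $\xi$ and $\eta$ clean, $\L_{\xi,\eta}$ is an $(R,C)$-diagram with $n$ cells, so there is a
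cover. \qed

\head{Proof of Theorem \ref{span}.}
We start with the lower bound. By \cite{IPZ}, the Exponential Time Hypothesis implies that for some $\delta>0$,
3-SAT with $M$ clauses cannot be solved in time $O(2^{\delta M})$. A standard reduction turns such a formula into
an Exact Cover instance with $O(M)$ sets and elements. Namely, replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
the constraints that exactly one literal is true in each of the triples $(\neg\ell_1,y_1,y_2)$, $(\ell_2,y_2,y_3)$,
$(\neg\ell_3,y_3,y_4)$, where $y_1,\dots,y_4$ are new variables. Then take for each literal the set consisting of its
variable and the constraints in which it occurs.

Fix $k\geq2$. Split the sets evenly into $k-1$ groups, and replace each group by the unions of all its subfamilies of
pairwise disjoint sets. This gives an equivalent instance of the cover problem with $d=O(M)$ and
$q\leq k2^{O(1+M/k)}$. By Lemma \ref{reduction}, it can be decided by optimizing $\{0,1\}$-valued functions over skew
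diagrams of span at most $2k$, with $n\leq(kM)^{O(1)}2^{O(M/k)}$, where the implied constants are absolute. For a large
enough fixed $k$, an algorithm with exponent $o(k)$ would then solve 3-SAT in time $O(2^{\delta M})$, a contradiction.

\vskip.2cm
The algorithm follows \cite{Onn} in reducing to shortest paths. It uses a decomposition into layers which is known in
the language of bipartite permutation graphs \cite{BL}. Given a skew diagram, put $x_0=0$, and let $x_t$ be the right
end of the first row with $u_y\geq x_{t-1}$, for as long as there is one. This selects some number $\kappa$ of pairwise
disjoint rows. Let $x_{\kappa+1}$ be the number of columns. For $t\in[\kappa]$, let {\em layer} $t$ consist of the rows
with $x_{t-1}\leq u_y<x_t$. The layers partition the rows, and by monotonicity every row of layer $t$ satisfies
\begin{equation}\label{layer}
x_{t-1}\leq u_y<x_t\leq v_y\leq x_{t+1}\ .
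\end{equation}
Conversely, a diagram whose rows split into $\kappa$ layers satisfying \eqref{layer} has span at most $\kappa$, since all
rows of layer $t$ contain column $x_t$. So we try all $\kappa\leq\min(k,n)$, all
$0=x_0<\cdots<x_\kappa\leq x_{\kappa+1}\leq n$, and all layer sizes $h_1,\dots,h_\kappa\in[n]$.

For each choice we form an acyclic directed graph. Its vertices are the integer tuples
$$(p_0,\dots,p_\kappa;\ r_1,\dots,r_\kappa;\ \nu)\ ,\qquad
x_t\leq p_t\leq x_{t+1}\ ,\quad 0\leq r_t\leq h_t\ ,\quad 0\leq\nu\leq n\ .$$
Put $h_0=r_0=r_{\kappa+1}=0$. There are two kinds of edges between these vertices.
\begin{itemize}
\item For $t\in[\kappa]$ with $p_{t-1}<x_t$, a {\em row edge} increases $r_t$ by $1$ and $\nu$ by $p_t-p_{t-1}$.
It has length $f(p_t-p_{t-1})$, and it appends the row $(p_{t-1},p_t]$ to layer $t$.
\item For $0\leq t\leq\kappa$ with $h_t-r_t+r_{t+1}\in[n]$, a {\em column edge} increases $p_t$ by $1$.
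It has length $f^*(h_t-r_t+r_{t+1})$, and it stands for column $p_t+1$.
\end{itemize}
Consider a path from $(x_0,\dots,x_\kappa;0,\dots,0;0)$ to $(x_1,\dots,x_{\kappa+1};h_1,\dots,h_\kappa;n)$. Its rows, listed
layer by layer, satisfy \eqref{layer} and have nondecreasing ends, so they form a skew diagram with $n$ cells. The column
of a column edge with index $t$ meets exactly the $h_t-r_t$ rows of layer $t$ appended after that edge and the $r_{t+1}$
rows of layer $t+1$ appended before it. So the length of the path is the value of the diagram.

Every diagram with $n$ cells and the chosen data arises in this way. Let $X_t$ be the ordered list of columns in
$(x_t,x_{t+1}]$ and $Y_t$ the ordered list of rows of layer $t$. For any two neighbors in the sequence
$X_0,Y_1,X_1,\dots,Y_\kappa,X_\kappa$, the diagram prescribes a shuffle of the two lists: a row $(u,v]$ of $Y_t$ comes after
exactly those columns of $X_{t-1}$ that are at most $u$, and after exactly those columns of $X_t$ that are at most $v$.
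Inserting the lists one at a time gives a linear order of all lines that is consistent with all these shuffles. Taking
the corresponding edges in that order gives the required path.

There are $n^{O(k)}$ graphs, each acyclic and of size $n^{O(k)}$. Computing a shortest path in each and keeping the
best one proves the theorem. \qed

\vskip.2cm
We remark that the hard instances above have $f\neq f^*$. The complexity of the case $f=f^*$, with unbounded span,
is left open.

\end{document}
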